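# THE IMAGE SET OF NAKAYAMA'S MULTIOBJECTIVE DUAL NEED NOT BE A BOREL SET

Claude

*Autonomous unpublished manuscript*

Boţ and Wanka have shown that, for a convex multiobjective problem fulfilling Slater's condition, the image set of Nakayama's dual may be strictly larger than that of the Lagrange dual. We ask how complicated the difference can be, and whether Nakayama's matrix multipliers can be chosen as a Borel function of the objective value.

For convex problems with lower semicontinuous objectives, having at most three objectives or at most two constraints, such a choice exists. In this case the image set and the set of its maximal elements are Borel sets.

Neither bound can be raised. With four objectives and eight constraints, and also with nine objectives and three constraints, the points of an arc of efficient values at which strong duality holds can form any prescribed analytic subset of the arc. Strong duality can also hold on the whole arc although no Borel choice of multipliers exists. In these examples one objective is convex and of class $C^\infty$, all the other data are linear, and Slater's condition is fulfilled.

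Keywords: Nakayama duality; Matrix Lagrange multipliers; Sets of maximal elements; Analytic sets; Borel selections

Mathematical Subject Classification 2020: 90C29, 90C25, 49N15, 03E15, 28B20

## 1 Preliminaries

We work in the setting of Boţ and Wanka [1], with the primal problem

$$(P)\quad \underset{x\in\mathcal A}{\text{v-min}}\ f(x),\qquad \mathcal A=\{x\in\mathbb R^n: g(x)\in -K\}.$$

Here $f=(f_1,\dots,f_m)^T$ has proper components $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, $g$ maps $\mathbb R^n$ into $\mathbb R^k$, and $K\subseteq\mathbb R^k$ is a closed convex cone with nonempty interior and dual cone $K^*$. We call $k$ the number of constraints. Inequalities between vectors are meant componentwise, and $a\lneq b$ stands for $a\le b$, $a\ne b$. The first three of the following assumptions are those of [1]:

- $(A_f)$: every $f_i$ is convex and $\bigcap_{i=1}^m ri(dom f_i)\neq\emptyset$;
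- $(A_g)$: $g$ is convex with respect to $K$;
- $(A_{CQ})$: $g(x')\in -int K$ for some $x'\in\bigcap_{i=1}^m ri(dom f_i)$;
- $(A_{lsc})$: every $f_i$ is lower semicontinuous.

Let $\mathcal U$ be the set of $m\times k$ matrices whose rows $q_1^T,\dots,q_m^T$ satisfy $q_i\in K^*$. We call $U\in\mathcal U$ a *multiplier* for $y\in\mathbb R^m$ if

$$\text{there is no } x\in\mathbb R^n \text{ with } f(x)+Ug(x)\lneq y. \tag{1.1}$$

The set of these matrices is denoted by $\mathcal M(y)$. Nakayama's dual [2] maximizes $y$ over $\mathcal B_N=\{(U,y):U\in\mathcal M(y)\}$, so its image set is

$$D_N=\{y\in\mathbb R^m:\mathcal M(y)\ne\emptyset\}.$$

We write $vmax D$ for the set of maximal elements of $D\subseteq\mathbb R^m$. Because $Ug\le 0$ on $\mathcal A$, no $y\in D_N$ and $x\in\mathcal A$ satisfy $f(x)\lneq y$. Hence

$$f(\mathcal A)\cap D_N=f(\mathcal A)\cap vmax D_N, \tag{1.2}$$

and this is the set of efficient values at which strong duality holds.

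In [1] the set $D_N$ is compared with the image sets $D_{FL}$, $D_F$, $D_L$ of the Fenchel-Lagrange, Fenchel and Lagrange duals, and with

$$D_P=\Big\{y\in\mathbb R^m:\ \lambda^Ty\le\inf_{x\in\mathcal A}\lambda^Tf(x)\text{ for some }\lambda\in int\,\mathbb R^m_+\Big\}.$$

Under $(A_f)$, $(A_g)$ and $(A_{CQ})$ the outcome is

$$D_{FL}=D_F=D_L=D_P\subseteq D_N. \tag{1.3}$$

The last inclusion may be strict, and $D_N$ may have maximal elements outside $D_P$ ([1], Example 4.3).

Our aim is to find out which sets can occur in this gap. The set $D_P$ is always $\sigma$-compact. Is $D_N$ at least a Borel set, and is there a Borel map $y\mapsto U(y)\in\mathcal M(y)$ on $D_N$? The first question bears on strong duality. If (1.2) need not be Borel, then no notion of proper efficiency or regularity condition that singles out a Borel set of values can characterize the existence of a multiplier.

The classical strong duality theorems with matrix multipliers, due to Tanino and Sawaragi [3] and Nakayama [2], concern properly efficient solutions, whose values already lie in $D_P$. Nakayama [4] obtains $vmax D_L=vmax D_N$ under a closedness condition, provided that efficient solutions exist and all of them are proper (cf. [1], Remark 4.2). Other treatments of efficient solutions modify the Lagrangian. They use the lexicographic order (Martínez-Legaz [5]), scalarized problems (Ehrgott and Wiecek [6]), or convex processes in place of matrices (García-Castaño and Melguizo Padial [7]). Borel selections of subgradients of parameter-dependent convex functions have recently been obtained by Clerico [8]. There one selects from convex sets, whereas (1.1) is not a convex condition on $U$. We know of no earlier work on the two questions above.

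Under $(A_f)$, $(A_g)$ and $(A_{lsc})$, we prove that both answers are affirmative if $m\le3$ (section 3) or $k\le2$ (section 4). In sections 5–7 we show that both are negative for $m\ge4$, $k\ge8$ and for $m\ge9$, $k\ge3$, even for smooth convex problems with affine constraints fulfilling $(A_{CQ})$.

## 2 Some general properties of $D_P$ and $D_N$

For $R\subseteq\mathbb R^m\times\mathbb R^d$ we write $R_y=\{w:(y,w)\in R\}$. A set is *analytic* if it is a projection of a Borel set, and *coanalytic* if its complement is analytic. We use the following classical facts about subsets of Euclidean spaces (see [9]).

- (S1) A set that is analytic and coanalytic is Borel. A map on a Borel set is Borel if its graph is a Borel set (Theorems 14.11 and 14.12).
- (S2) If $R$ is Borel, then $\{y:R_y\text{ has exactly one element}\}$ is coanalytic (Lusin; Theorem 18.11).
- (S3) If a Borel set is the union of a sequence of coanalytic sets $C_j$, then it is the union of pairwise disjoint Borel sets $C_j'\subseteq C_j$ (Novikov; Theorem 28.5).
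- (S4) Let $J$ and $I$ be nondegenerate compact intervals. Every analytic subset of $J$ is the projection of a $G_\delta$ subset of $J\times I$. The interval $J$ contains an analytic set that is not Borel. It also contains two disjoint coanalytic sets such that no Borel set contains one and misses the other (sections 14.A and 35.A).

The facts on separation and relative interiors that we need are in [10]. A convex cone need not contain the origin and may be empty.

**PROPOSITION 2.1**

*(a) The set $D_P$ is $\sigma$-compact and $vmax D_P$ is Borel.*

*(b) Let $(A_g)$ and $(A_{lsc})$ be fulfilled. Then $\mathcal B_N$ is a $G_\delta$ set and $D_N$ is analytic. If $D_N$ is Borel, then so is $vmax D_N$.*

*Proof* The pairs $(\lambda,y)$ admitted in the definition of $D_P$ form a relatively closed subset of $int\,\mathbb R^m_+\times\mathbb R^m$. So $D_P$ is $\sigma$-compact.

Under $(A_g)$, the function $q^Tg$ is finite and convex, hence continuous, for every $q\in K^*$. Choosing in $K^*$ a basis of its linear hull, we see that

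$$(q,x)\mapsto q^Tg(x)\ \text{ is continuous on } K^*\times\mathbb R^n. \tag{2.1}$$

By $(A_{lsc})$, the set of $(U,y,x,r)$ with $U\in\mathcal U$, $r\in\mathbb R^m_+\setminus\{0\}$ and $f(x)+Ug(x)+r\le y$ is then $\sigma$-compact. Its projection is $(\mathcal U\times\mathbb R^m)\setminus\mathcal B_N$. Thus $\mathcal B_N$ is $G_\delta$ and $D_N$ is analytic.

Finally, both $D=D_P$ and $D=D_N$ satisfy $D-\mathbb R^m_+=D$. With the unit vectors $e_i$, this gives

$$vmax D=D\setminus\bigcup_{i=1}^m\bigcup_{j=1}^\infty\Big(D-\frac1je_i\Big),$$

which is Borel whenever $D$ is. □

*Example 2.1* An efficient value outside $D_P$ may or may not have a multiplier. Take $m=n=2$, $k=1$, $K=\mathbb R_+$, $\gamma\in\mathbb R$ and

$$f_1(x)=x_1^2+x_2,\qquad f_2(x)=x_1+\gamma x_2,\qquad g(x)=-x_2.$$

The origin is the only minimizer of $f_1$ on $\mathcal A$, so it is efficient. The points $(-s,0)$, with $s>0$ small, show that $0\notin D_P$.

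If $q_1\neq1$, the gradients of the two components of $f+Ug$ at the origin are linearly independent, so $U\notin\mathcal M(0)$. If $q_1=1$, the first component is $x_1^2$, and (1.1) holds for $y=0$ exactly when $q_2=\gamma$. Therefore $0\in D_N$ if and only if $\gamma\ge0$.

*Example 2.2* Without $(A_{lsc})$ the set $D_N$ can fail to be Borel for trivial reasons. Take $m=n=3$, $k=1$, $K=\mathbb R_+$, $g=-1$ and any $\Sigma\subseteq(0,+\infty)$. Let $f(x)=(x_1,-x_2,x_3)^T$ on the convex set

$$\{x:x_1>x_2^2\}\cup\{x:x_1=x_2^2,\ x_2\notin\Sigma\},$$

and $f_i=+\infty$ elsewhere. For $\xi\in\Sigma$, the matrix $U=0$ is a multiplier for $(\xi^2,-\xi,0)^T$. For any other $\xi>0$, the feasible point $(\xi^2,\xi,-1)$ shows that there is none.

## 3 Problems with at most three objectives

We call $w\in S\subseteq\mathbb R^d$ a *regular point* of $S$ if $S\cap O$ is an embedded $C^1$ submanifold, possibly of dimension zero, for some open neighbourhood $O$ of $w$. For instance, relative interior points of a convex set are regular. The next lemma is a standard application of (S1)–(S3).

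**LEMMA 3.1** *Let $R\subseteq\mathbb R^m\times\mathbb R^d$ be a Borel set each of whose nonempty sections $R_y$ has a regular point. Then $D=\{y:R_y\ne\emptyset\}$ is Borel, and there is a Borel map $w:D\to\mathbb R^d$ with $w(y)\in R_y$ for all $y\in D$.*

*Proof* Let $(\Pi_j)$ enumerate the products of $d$ compact intervals with rational endpoints, one-point intervals included. Near a regular point, $R_y$ is the graph of a map defined on an open subset of a coordinate subspace. Fixing rational values for the free coordinates, we find $j$ such that $R_y\cap\Pi_j$ has exactly one element.

So $D$ is the union of the sets $C_j=\{y:R_y\cap\Pi_j\text{ has exactly one element}\}$, which are coanalytic by (S2). As $D$ is also analytic, it is Borel. Take $C_j'$ from (S3), and for $y\in C_j'$ let $w(y)$ be the element of $R_y\cap\Pi_j$. The graph of this map is the Borel set $R\cap\bigcup_j(C_j'\times\Pi_j)$. □

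A vector is *lexicographically nonnegative* if it is zero or its first nonzero entry is positive. Such vectors form a convex cone. We use lexicographic separation (cf. Martínez-Legaz and Singer [11]). What is special about $m\le 3$ is that, after rescaling the coordinates, finitely many separating cones suffice.

**LEMMA 3.2** *Let $m\le3$. There are finitely many convex cones $\mathcal C_1,\dots,\mathcal C_l\subseteq\mathbb R^m$, with $\sigma$-compact complements and containing no $z\lneq0$, which have the following property. For every convex $S\subseteq\mathbb R^m$ containing no $z\lneq0$, there are $\lambda\in int\,\mathbb R^m_+$ and $\nu\in\{1,\dots,l\}$ such that $(\lambda_1z_1,\dots,\lambda_mz_m)^T\in\mathcal C_\nu$ for all $z\in S$.*

*Proof* Each cone consists of the $z$ for which one fixed tuple from the following list, or a tuple obtained from it by permuting the variables, is lexicographically nonnegative:

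$$\begin{array}{ll}
m=1:& (z_1);\\
m=2:& (z_1+z_2),\ \ (z_1,z_2);\\
m=3:& (z_1+z_2+z_3),\ \ (z_1,z_2+z_3),\ \ (z_1,z_2,z_3),\\
& (z_1+z_2,z_1+z_3),\ \ (z_1+z_2,z_3),\ \ (z_1+z_2,z_1,z_3).
\end{array}$$

These cones have $\sigma$-compact complements and contain no $z\lneq0$. The cases $m=1$ and $S=\emptyset$ are clear.

Otherwise, separation of $S$ from $-\mathbb R^m_+\setminus\{0\}$ gives $\mu\in\mathbb R^m_+\setminus\{0\}$ with $\mu^Tz\ge0$ on $S$. After permuting and rescaling, $z_1+\dots+z_r\ge0$ on $S$ for some $r\ge1$. If $r=m$, we are done. If $r=1<m$, we apply the assertion for $m-1$ to $S\cap\{z_1=0\}$.

There remains the case $m=3$, $r=2$. In the plane $z_1+z_2=0$, with coordinates $(z_1,z_3)$, the trace of $S$ misses the ray $\{z_1=0,\ z_3<0\}$. So it satisfies an inequality $\mu_1'z_1+\mu_3'z_3\ge0$ with $\mu_3'\ge0$ and $(\mu_1',\mu_3')\ne0$. Interchanging $z_1$ and $z_2$ if necessary, we may assume $\mu_1'\ge0$.

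If both coefficients are positive, rescaling $z_3$ gives the fourth tuple. If $\mu_1'=0$, we get the fifth. If $\mu_3'=0$, we get the sixth, because $z_3\geq 0$ at all points of $S$ with $z_1=z_2=0$. □

**THEOREM 3.3** *Let $m\le3$ and let $(A_f)$, $(A_g)$ and $(A_{lsc})$ be fulfilled. Then $D_N$ and $vmax D_N$ are Borel sets, and there is a Borel map $U:D_N\to\mathcal U$ with $U(y)\in\mathcal M(y)$ for all $y\in D_N$.*

*Proof* Let $R$ be the set of all

$$(y,\nu,\lambda,p_1,\dots,p_m)\in\mathbb R^m\times\{1,\dots,l\}\times int\,\mathbb R^m_+\times(K^*)^m$$

such that

$$\big(\lambda_i(a_i-y_i)+p_i^Tg(x)\big)_{i=1}^m\in\mathcal C_\nu\quad\text{for all }(x,a)\in\mathbb R^n\times\mathbb R^m\text{ with }f(x)\le a. \tag{3.1}$$

By $(A_{lsc})$ and (2.1), the tuples violating (3.1) form a projection of a $\sigma$-compact set. So $R$ is Borel.

If (3.1) holds, the matrix with rows $p_i^T/\lambda_i$ belongs to $\mathcal M(y)$. Conversely, for $U\in\mathcal M(y)$, the set $\{a+Ug(x)-y:f(x)\le a\}$ is convex and contains no $z\lneq0$. Lemma 3.2 then gives (3.1) with $p_i=\lambda_iq_i$. Hence $D_N=\{y:R_y\ne\emptyset\}$.

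For fixed $y$ and $\nu$, the vector in (3.1) is linear in $(\lambda,p_1,\dots,p_m)$. Thus $R_y$ is a union of convex sets lying in the distinct hyperplanes $\nu=1,\dots,\nu=l$, and it has a regular point if it is nonempty. The assertions follow from Lemma 3.1 and Proposition 2.1. □

## 4 Problems with at most two constraints

For $k=2$ a multiplier corresponds to a plane that misses a convex cone. We need two lemmas about such configurations.

**LEMMA 4.1** *Let $O$ be an open subset of a finite-dimensional space and $\emptyset\neq S\subseteq O$. Assume that all nonempty relatively open subsets of $S$ have the same linear hull $\Omega$. If $C_1,\dots,C_r\subseteq\Omega$ are convex cones disjoint from $S$, then some point of $O\cap\Omega$ belongs to none of the sets $cl\,C_i$.*

*Proof* For $p\in\Omega$ let $\mathcal I(p)=\{i:p\in cl\,C_i\}$. Choose $p\in S$ for which this set has the fewest elements. We may assume $\mathcal I(p)\ne\emptyset$. All $p'\in\Omega$ near $p$ satisfy $\mathcal I(p')\subseteq\mathcal I(p)$, with equality if $p'\in S$.

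So the convex cone $\bigcap_{i\in\mathcal I(p)}cl\,C_i$ spans $\Omega$ and has an interior point $p^0$ relative to $\Omega$. This point is interior to every $C_i$, $i\in\mathcal I(p)$. For such $i$ and $\varepsilon>0$, the relation $p-\varepsilon p^0\in cl\,C_i$ would imply $p\in C_i$, which is false. Hence $p-\varepsilon p^0$ is as required for small $\varepsilon>0$. □

The assumption on linear hulls can always be arranged. One passes to an open subset $O'\subseteq O$ meeting $S$ for which the linear hull of $S\cap O'$ has the least dimension.

**LEMMA 4.2** *Let $Q_1,Q_2\subseteq\mathbb R^d$ be polyhedral cones and $B\subseteq\mathbb R^d\setminus\{0\}$ a convex cone. For $w=(w_1,w_2)$ let $V(w)$ be the linear hull of $w_1$ and $w_2$, and let*

$$\mathcal G=\{w\in Q_1\times Q_2:\ \dim V(w)=2,\ V(w)\cap B=\emptyset\}.$$

*Then every open set $O$ that meets $\mathcal G$ contains a regular point of $\mathcal G$.*

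*Proof* By *shrinking* $O$ we mean replacing it by an open subset that still meets $\mathcal G$. Shrink $O$ so that $\dim V(w)=2$ on $O$, and so that the sum of the dimensions of the spaces

$$E_j=lin\{w_j:w\in\mathcal G\cap O\},\quad j=1,2,$$

is as small as possible. Further shrinking does not change these spaces. Consequently, given a subspace that does not contain $E_j$, we can shrink $O$ so that $w_j$ lies outside it for all $w\in O$.

From now on we regard $O$ as an open subset of $E_1\times E_2$. We put $E=E_1+E_2$, replace $B$ by $B\cap E$, and take the interior of $B$ in $E$. The boundary of $Q_j\cap E_j$ in $E_j$ lies in finitely many proper subspaces, so we may assume $O\subseteq Q_1\times Q_2$. Then

$$\text{every } w\in O \text{ with } V(w)\cap cl\,B\subseteq\{0\} \text{ is a regular point of } \mathcal G, \tag{4.1}$$

because this condition persists under small perturbations in $E_1\times E_2$. In particular, we may assume $B\neq\emptyset$.

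Let $F=lin\,B$ if $int\,B=\emptyset$, and $F=cl\,B\cap(-cl\,B)$ otherwise. As $0\notin B$, this is a proper subspace of $E$. Take a nonzero linear functional $\psi$ on $E$ that vanishes on $F$. After renumbering and shrinking, $\psi(w_1)\ne0$ on $O$.

Further, let $B_j=cl(B+E_j)$. If $B_j\ne E$, the subspace $B_j\cap(-B_j)$ is proper and contains $E_j$, so it does not contain $E_{3-j}$. Shrinking again, we obtain, for $j=1,2$,

$$B_j\ne E\ \Longrightarrow\ w_{3-j}\notin B_j\cap(-B_j)\ \text{ for all }w\in O. \tag{4.2}$$

*Case 1: $V(w)\cap F\neq\{0\}$ for all $w\in\mathcal G\cap O$.*

Put $\tau(w)=\psi(w_2)/\psi(w_1)$. Let $\bar\tau$ be a value of $\tau$ on $\mathcal G\cap O$, nonzero if possible, and let

$$S=\{w\in\mathcal G\cap O:\tau(w)=\bar\tau\}.$$

If $\bar\tau=0$, then $S=\mathcal G\cap O$. If $\bar\tau\neq0$, the map $(w,s)\mapsto(sw_1,w_2)$ is a diffeomorphism from $\{\tau=\bar\tau\}\times(0,+\infty)$ onto the open set $\{\tau/\bar\tau>0\}$. Since $\mathcal G$ is invariant under positive rescaling of $w_1$, this map identifies $\mathcal G$, near any point of $S$, with the product of $S$ and an interval.

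In both cases, regular points of $S$ are regular points of $\mathcal G$, and the first components of any nonempty relatively open subset of $S$ span $E_1$.

Shrink $O$ so that $S$ satisfies the assumption of Lemma 4.1, with linear hull $\Omega$. The first components of the elements of $\Omega$ fill $E_1$. By the assumption of this case, $w_2-\tau(w)w_1\in F$ on $\mathcal G\cap O$. It follows that $E=E_1+F$ and that

$$v(w):=w_2-\bar\tau w_1\in F\quad\text{for all }w\in\Omega.$$

Apply Lemma 4.1 to the four cones

$$\{w\in\Omega:\sigma v(w)\in B\},\qquad\{w\in\Omega:\sigma w_1\in int\,B\},\qquad\sigma=\pm1.$$

The points of $O\cap\Omega$ outside their closures form a nonempty open subset of $\Omega$. We claim that every such point $w$ belongs to $S$. As $S\subseteq\Omega$, these points are then regular.

We have $\tau(w)=\bar\tau$, since $v(w)\in F$. Suppose that $\theta_1w_1+\theta_2v(w)\in B$. As $\pm v(w)\notin B$, we have $\theta_1\ne0$. So this vector is not in $F$, which forces $int\,B\ne\emptyset$. Then $cl\,B$ and $int\,B$ are invariant under translation by $F$.

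It follows that $\sigma w_1\in cl\,B$, where $\sigma$ is the sign of $\theta_1$. Since $E=E_1+F$, it also follows that $E_1$ meets $int\,B$. Choose $w^0\in\Omega$ with $\sigma w_1^0\in int\,B$. Then $\sigma(w_1+\varepsilon w_1^0)\in int\,B$ for all $\varepsilon>0$. So $w$ lies in the closure of one of the four cones, a contradiction.

*Case 2: $V(w)\cap F=\{0\}$ for some $w\in\mathcal G\cap O$.*

If $int\,B=\emptyset$, then (4.1) applies. Otherwise, separation gives a nonzero linear functional $\chi$ on $E$ which vanishes on $V(w)$ and is nonnegative on $B$.

Assume first that $\chi$ vanishes identically on neither $E_1$ nor $E_2$. The closed convex cone

$$\Theta=\{\theta\in\mathbb R^2:\theta_1w_1+\theta_2w_2\in cl\,B\}$$

is pointed, so there is $\gamma\in\mathbb R^2$ with $\gamma^T\theta<0$ on $\Theta\setminus\{0\}$. Choose $h_j\in E_j$ with $\chi(h_j)=\gamma_j$, and put $h=(h_1,h_2)$.

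We claim that (4.1) applies to $w+\varepsilon h$ for small $\varepsilon>0$. If not, there are $\varepsilon_i\downarrow0$ and unit vectors $\theta^i\to\theta$ with $\sum_j\theta^i_j(w_j+\varepsilon_ih_j)\in cl\,B$. Then $\theta\in\Theta\setminus\{0\}$, while applying $\chi$ gives $\gamma^T\theta^i\ge0$ for all $i$. This is impossible.

Assume now that $\chi$ vanishes on one of the two spaces. The remaining argument does not use $\psi$, so we may take this space to be $E_2$. Then $\chi\ge0$ on $B_2$, so $B_2\ne E$. By (4.2), $\sigma w_1\notin B_2$ for some sign $\sigma$.

As $\chi(w_1)=0$ and $\chi$ does not vanish identically on $E_1$, there is $w_1'\in E_1$ close to $w_1$ with $(w_1',w_2)\in O$, $\sigma w_1'\notin B_2$ and $\chi(\sigma w_1')>0$. Thus neither $w_1'$ nor $-w_1'$ belongs to $B_2$.

Consequently, in a neighbourhood of $(w_1',w_2)$, a pair $\tilde w$ belongs to $\mathcal G$ if and only if neither $\tilde w_2$ nor $-\tilde w_2$ belongs to $B$. In particular, $(w_1',w_2)\in\mathcal G$. Shrink $O$ inside this neighbourhood so that $S=\mathcal G\cap O$ satisfies the assumption of Lemma 4.1, with linear hull $\Omega$. Applied to the two cones $\{\tilde w\in\Omega:\pm\tilde w_2\in B\}$, that lemma gives a point near which $\mathcal G$ coincides with $\Omega$. □

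**THEOREM 4.3** *Let $k\le2$ and let $(A_f)$, $(A_g)$ and $(A_{lsc})$ be fulfilled. Then, for every $m$, the conclusions of Theorem 3.3 hold.*

*Proof* The closed pointed cone $K^*$ is generated by two vectors $\kappa_1,\kappa_2$, possibly equal or zero. The linear map $\tilde U\mapsto\tilde U(\kappa_1,\kappa_2)^T$ takes the nonnegative $m\times2$ matrices onto $\mathcal U$. Replacing $g$ by $(\kappa_1^Tg,\kappa_2^Tg)^T$, we may therefore assume $k=2$ and $K=\mathbb R^2_+$.

For $y\in\mathbb R^m$ consider the convex cone

$$B(y)=\{s(a-y,b):\ s>0,\ f(x)\lneq a\text{ and }g(x)\le b\text{ for some }x\}\subseteq\mathbb R^m\times\mathbb R^2.$$

A matrix $U\in\mathcal U$ belongs to $\mathcal M(y)$ if and only if the plane $\{(-Ub,b):b\in\mathbb R^2\}$ misses $B(y)$. Indeed, a common point gives $f(x)+Ug(x)\lneq a+Ub=y$. Conversely, if $f(x)+Ug(x)\lneq y$, we take $b=g(x)$ and $a=y-Ub$. In particular, $0\notin B(y)$ for $y\in D_N$.

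Let $R$ be the set of $(y,w_1,w_2)$ with

$$w_j=s_j(-Ue_j,e_j),\qquad s_j>0\quad(j=1,2),\qquad U\in\mathcal M(y).$$

Here $s_j$ is the $(m+j)$-th coordinate of $w_j$, and $U$ is a continuous function of $(w_1,w_2)$. So $R$ is Borel by Proposition 2.1, and its projection is $D_N$.

For $y\in D_N$, the section $R_y$ is the intersection of the open set $\{s_1>0,\ s_2>0\}$ with the set $\mathcal G$ of Lemma 4.2, taken for $B=B(y)$ and $Q_j=(-\mathbb R^m_+)\times\mathbb R_+e_j$. Hence it has a regular point. Lemma 3.1 and Proposition 2.1 complete the proof. □

## 5 Problems with four objectives

In this section and the next one we use $J=[2,3]$, $I=[-1,1]$ and the variable

$$x=(\eta,v,c)\in\mathbb R\times\mathbb R^9\times\mathbb R,\qquad v=(a,b)\in\mathbb R^{9-k}\times\mathbb R^k.$$

The constraints are $g(x)=b$, with $K=\mathbb R^k_+$. For $\xi\in J$ we put

$$x(\xi)=(\xi,0,0),\qquad y(\xi)=(\xi^2,-2\xi,0,\dots,0)^T\in\mathbb R^m.$$

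The first lemma encodes a family of cones in one smooth convex function. It adapts the familiar representation of a closed convex set as the zero set of a smooth convex function (cf. Azagra and Ferrera [12]).

**LEMMA 5.1** *Let $Y\subseteq J\times\mathbb R^9$ be $\sigma$-compact, and let $B_\xi$ be the set of nonempty finite sums of positive multiples of elements of $Y_\xi$. There is a $C^\infty$ function $\rho:\mathbb R^{11}\to[0,+\infty)$ such that $\eta^2+\rho(x)$ is convex and, for all $\xi\in J$:*

*(a) $\rho(x(\xi))=0$ and $\nabla\rho(x(\xi))=0$;*

*(b) if $\rho(\xi,v,c)=0$, then $(v,c)=0$ or $v\in B_\xi$;*

*(c) for each $v\in Y_\xi$ there is $\delta>0$ with $\rho(\xi,\delta s^2v,\delta s)=0$ for all $s\in[0,1]$.*

*Proof* Write $Y=\bigcup_{j\ge1} Y^j$ with $Y^j$ compact, and choose $\delta_j>0$ with $\delta_j(1+\|v\|)\le1/j$ on $Y^j$. The set

$$Z^0=(J\times\{0\})\cup\bigcup_{j\geq 1}\{(\xi,\delta_js^2v,\delta_js):(\xi,v)\in Y^j,\ s\in[0,1]\}$$

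is compact. Let $Z\subseteq J\times\mathbb R^{10}$ have the sections $Z_\xi=conv\,Z^0_\xi$. By Carathéodory's theorem, $Z$ is compact. Every smooth $\rho\ge0$ with zero set $Z$ satisfies (a)–(c).

Write $w=(v,c)$ and let $(\eta_0,w_0)\notin Z$. There is an affine function $\ell$ with $\ell(w_0)>0$ and $\ell<0$ on $Z_{\eta_0}$; take $\ell=1$ if this section is empty. The compact set $\{(\eta,w)\in Z:\ell(w)\ge0\}$ has no point with $\eta=\eta_0$. So, for large $\mu>0$, the function

$$\chi(\eta,w)=\ell(w)-\mu(\eta-\eta_0)^2$$

is nonpositive on $Z$ and positive at $(\eta_0,w_0)$. Choose a sequence $\chi_j$ of such functions, with constants $\mu_j$, such that the open sets $\{\chi_j>0\}$ cover $\mathbb R^{11}\setminus Z$.

Let $\theta(s)=\int_0^se^{-1/r}dr$ for $s>0$, and $\theta(s)=0$ otherwise. This function is smooth and convex, and $0\le\theta'\le1$. Choose $\varepsilon_j>0$ so small that $\varepsilon_j\mu_j\le2^{-j}$ and that all partial derivatives of $\varepsilon_j\,\theta\circ\chi_j$ of orders $0,\dots,j$ are bounded by $2^{-j}$ on the ball of radius $j$. Then

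$$\rho=\sum_{j\ge1}\varepsilon_j\,\theta\circ\chi_j$$

is of class $C^\infty$ and has zero set $Z$.

The second derivative of $\theta\circ\chi_j$ in a direction $(\eta',w')$ is at least $-2\mu_j(\eta')^2$. So that of $\eta^2+\rho$ is at least $2(1-\sum_j\varepsilon_j\mu_j)(\eta')^2\ge0$. □

For fixed $\xi\in J$ and $U\in\mathcal U$ we write $L(x)=f(x)+Ug(x)-y(\xi)$. In both constructions $f$ will be smooth with $f(x(\xi))=y(\xi)$, so that $L(x(\xi))=0$. If $U\in\mathcal M(y(\xi))$, the components of $L$ have no common descent direction at $x(\xi)$. Gordan's theorem of the alternative then gives

$$\sum_{i=1}^m\lambda_i\nabla L_i(x(\xi))=0\quad\text{for some }\lambda\in\mathbb R^m_+\setminus\{0\}. \tag{5.1}$$

**LEMMA 5.2** *Let $Y$, $B_\xi$ and $\rho$ be as in Lemma 5.1. Let $f(x(\xi))=y(\xi)$, let $r<m$, and let $f_i(x)=-c$ for $i>r$. Assume that, for a given $U\in\mathcal U$, there is a cone $W\subseteq\mathbb R^9$ such that*

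$$L_1(x)\le0,\dots,L_r(x)\le0\iff\eta=\xi,\ \rho(x)=0,\ v\in W. \tag{5.2}$$

*Then $U\in\mathcal M(y(\xi))$ if $W\cap B_\xi=\emptyset$, and $U\notin\mathcal M(y(\xi))$ if $W\cap Y_\xi\neq\emptyset$.*

*Proof* In the first case, Lemma 5.1 (b) shows that $L(x)\le0$ only for $x=x(\xi)$, where $L$ vanishes.

In the second case, take $v=(a,b)\in W\cap Y_\xi$ and $x=(\xi,\delta s^2v,\delta s)$ as in Lemma 5.1 (c). Then $L_i(x)\le0$ for $i\le r$. For $i>r$ and small $s>0$ we have $L_i(x)=-\delta s+\delta s^2q_i^Tb<0$. □

In the next proof, the signs of the entries of $U$ force the first three rows of a multiplier to describe one ruling of the surface $z=st$. Each ruling touches a certain convex set at its own extreme point. This allows us to forbid the rulings one by one.

**THEOREM 5.3** *Let $m\ge4$, $k=8$, and let $\Gamma\subseteq J\times I$ be a $G_\delta$ set. There are a convex $C^\infty$ function $f_1$ and linear functions $f_2,\dots,f_m$ on $\mathbb R^{11}$, and an affine function $\vartheta:\mathcal U\to\mathbb R$, such that for all $\xi\in J$:*

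*(a) $x(\xi)$ is a Pareto-efficient solution of $(P)$ and $f(x(\xi))=y(\xi)\notin D_P$;*

*(b) $\vartheta(\mathcal M(y(\xi)))=\Gamma_\xi$.*

*Proof* Define the injective affine map $\phi:\mathbb R^3\to\mathbb R^8$ and the vectors $\alpha,\beta$ by

$$\phi(s,t,z)=(1+t,\ 1-t,\ s,\ -s,\ z,\ -z,\ 1+z-t,\ 1+t-z)^T,$$

$$\alpha=(2,2,1,-1,1,1,1,1)^T,\qquad\beta=(0,0,1,1,1,1,1,1)^T.$$

We identify $v=(a,b)\in\mathbb R\times\mathbb R^8$ with the affine function $v(u)=a+b^Tu$ on $\mathbb R^8$, and write $\tilde v=v\circ\phi$. Every affine function on $\mathbb R^3$ is of the form $\tilde v$. Let $Y_\xi$ consist of the vectors $v$ of the following three types:

1. $\tilde v(\tau,\tau,\tau^2)>0$ for all $\tau\in I$;
2. $\tilde v(s,t,z)\equiv s-t$;
3. $\tilde v(s,t,z)\equiv z-\tau s-\tau t+\tau^2$ for some $\tau\in I\setminus\Gamma_\xi$.

As $(J\times I)\setminus\Gamma$ is $\sigma$-compact, so is $Y$. With $\rho$ from Lemma 5.1, put

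$$f_1=\eta^2+\rho(x)-a-\alpha^Tb,\qquad f_2=-2\eta-\beta^Tb,\qquad f_3=a,\qquad f_4=\dots=f_m=-c.$$

Then $f(x(\xi))=y(\xi)$. Let $\vartheta(U)=U_{31}-1$.

We start with an observation. Let $v\in B_\xi$ be written as a sum of positive multiples of elements of $Y_\xi$. Let $t_0\in I$ differ from the parameters $\tau$ of all summands of type 3. Then

$$\tilde v\text{ does not vanish identically on the line }\{(s,t_0,st_0):s\in\mathbb R\}. \tag{5.3}$$

Indeed, at the point $(t_0,t_0,t_0^2)$ the functions of type 1 are positive, those of type 2 vanish, and those of type 3 equal $(t_0-\tau)^2>0$. If $\tilde v$ vanishes there, it is therefore a positive multiple of $s-t$, which is not constant on the line. A suitable $t_0$ always exists, so $0\notin B_\xi$.

(a) Let $b\le0$ and $f(x)\le y(\xi)$. Then

$$0\ge(f_1(x)-\xi^2)+\xi(f_2(x)+2\xi)+f_3(x)=(\eta-\xi)^2+\rho(x)-(\alpha+\xi\beta)^Tb.$$

All entries of $\alpha+\xi\beta$ are positive. So $\eta=\xi$, $\rho(x)=0$, $b=0$, and the three summands on the left vanish. In particular $a=0$. As $0\notin B_\xi$, Lemma 5.1 (b) gives $c=0$. Thus $x=x(\xi)$, and this point is efficient.

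For $\lambda\in int\,\mathbb R^m_+$, the derivative of $\lambda^Tf$ at $x(\xi)$ with respect to the unconstrained variable $c$ is negative. Hence $y(\xi)\notin D_P$.

(b) Let $U\in\mathcal M(y(\xi))$. The derivatives with respect to $c$, $a$ and $\eta$ in (5.1) show that $\lambda$ is a positive multiple of $(1,\xi,1,0,\dots,0)^T$. The derivative with respect to $b$ then gives $q_1+\xi q_2+q_3=\alpha+\xi\beta$. Equivalently, for some $u,u'\in\mathbb R^8$,

$$q_1=\alpha-u',\qquad q_2=\beta+\frac1\xi(u'-u),\qquad q_3=u. \tag{5.4}$$

For any matrix of the form (5.4) we have

$$L_1=\eta^2-\xi^2+\rho-v(u'),\qquad L_3=v(u),\qquad L_1+\xi L_2+L_3=(\eta-\xi)^2+\rho.$$

Hence (5.2) holds with $r=3$ and $W=\{v:v(u)=v(u')=0\}$. This is the space of affine functions that vanish on the affine hull $\Lambda$ of $\{u,u'\}$. By Lemma 5.2, $W\cap Y_\xi=\emptyset$.

The set $\Lambda$ meets the compact convex set $conv\{\phi(\tau,\tau,\tau^2):\tau\in I\}$. Otherwise, strong separation would give an element of $W$ of type 1. So $\Lambda$ contains a point $\phi(s,t,z)$ with $s=t$.

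If $\Lambda\nsubseteq\phi(\mathbb R^3)$, then $\Lambda$ is a line meeting $\phi(\mathbb R^3)$ only at this point. The function $\phi(s,t,z)\mapsto s-t$ then extends to an affine function on $\mathbb R^8$ vanishing on $\Lambda$. That would be an element of $W$ of type 2.

Consequently $u=\phi(s_0,t_0,z_0)$ and $u'=\phi(s_1,t_1,z_1)$ for suitable arguments. From $q_3\ge0$ we get $s_0=z_0=0$ and $t_0\in I$. From $q_1\ge0$ we get $s_1=1$ and $z_1=t_1$. The first two entries of $q_2\ge0$ give $t_1=t_0$. Thus

$$u=\phi(0,t_0,0),\qquad u'=\phi(1,t_0,t_0),\qquad\vartheta(U)=t_0. \tag{5.5}$$

The function $z-t_0s-t_0t+t_0^2$ vanishes at $(0,t_0,0)$ and at $(1,t_0,t_0)$. Since $W$ contains no element of type 3, we conclude that $t_0\in\Gamma_\xi$.

Conversely, let $t_0\in\Gamma_\xi$. Define $q_1,q_2,q_3$ by (5.4) and (5.5), and put $q_i=0$ for $i>3$. Then

$$\begin{aligned}
q_1&=(1-t_0,\ 1+t_0,\ 0,\ 0,\ 1-t_0,\ 1+t_0,\ 0,\ 0)^T,\\
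q_2&=\beta+\xi^{-1}(0,\ 0,\ 1,\ -1,\ t_0,\ -t_0,\ t_0,\ -t_0)^T,\\
q_3&=(1+t_0,\ 1-t_0,\ 0,\ 0,\ 0,\ 0,\ 1-t_0,\ 1+t_0)^T
\end{aligned}$$

are nonnegative, so $U\in\mathcal U$ and $\vartheta(U)=t_0$. By (5.3), $W\cap B_\xi=\emptyset$. Lemma 5.2 gives $U\in\mathcal M(y(\xi))$. □

## 6 Problems with three constraints

Now three columns of the multiplier take over the role of the three rows.

**THEOREM 6.1** *The assertion of Theorem 5.3 also holds for $m\ge9$ and $k=3$.*

*Proof* Here $v=(a,b)\in\mathbb R^6\times\mathbb R^3$. For $z\in\mathbb R^2$ and $t\in I$ let

$$Mz=\begin{pmatrix}z_2\\-z_2\\z_1\\-z_1\\z_1-z_2\\z_2-z_1\end{pmatrix},\qquad
H_t=\begin{pmatrix}0&1+t&1+t\\0&1-t&1-t\\1+t&0&1+t\\1-t&0&1-t\\1+t&1-t&0\\1-t&1+t&0\end{pmatrix}.$$

The subspace $F=\{(Mz+H_0b,b):z\in\mathbb R^2,\ b\in\mathbb R^3\}$ has dimension five, and $\ell_1(v)=4\sum_jb_j-\sum_ia_i$ vanishes on it. Choose linear functionals $\ell_2,\ell_3,\ell_4$ such that $F$ is the kernel of $\ell=(\ell_1,\dots,\ell_4)$. To $v=(Mz+H_0b,b)\in F$ we attach the polynomial

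$$P_v(\tau)=z_1+(z_2-b_1-b_3)\tau-(b_2+b_3)\tau^2,$$

which depends linearly on $v$.

For a $6\times3$ matrix $H$ let $V(H)=\{(Hb,b):b\in\mathbb R^3\}$. An element $v=(H_tb,b)$ lies in $F$, with $z=t(b_1+b_3,\,b_2+b_3)$. So

$$P_v(\tau)=(t-\tau)\big(b_1+b_3+\tau(b_2+b_3)\big)\quad\text{for }v\in V(H_t). \tag{6.1}$$

Let $Y_\xi$ consist of the vectors $v$ of the following four types:

1. $\ell(v)$ is nonzero and lexicographically nonnegative;
2. $v\in F$ and $P_v>0$ on $I$;
3. $v\in F$, $P_v\equiv0$ and $b_1+b_3>0$;
4. $v=(H_tb,b)$ with $b=(t,-1,0)^T$ and $t\in I\setminus\Gamma_\xi$.

For type 4, (6.1) gives $P_v(\tau)=(t-\tau)^2$. The set $Y$ is again $\sigma$-compact. With $\rho$ from Lemma 5.1, put

$$f_1=\eta^2+\rho(x),\qquad f_2=-2\eta,\qquad(f_3,\dots,f_8)^T=-a,\qquad f_9=\dots=f_m=-c.$$

Then $f(x(\xi))=y(\xi)$. Let $\vartheta(U)=U_{32}-1$.

Let $v\in B_\xi$, and let $t_0\in I$ differ from the parameters of all summands of type 4 in a representation of $v$. We claim that

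$$v\notin V(H_{t_0}). \tag{6.2}$$

Otherwise $\ell(v)=0$, so there is no summand of type 1. Next, $P_v(t_0)=0$ by (6.1), which excludes the types 2 and 4. Thus $P_v\equiv0$ and $b_1+b_3>0$, contradicting (6.1). In particular, $0\notin B_\xi$. Note also that $\ell_1\ge0$ on $B_\xi$.

(a) If $b\le0$ and $f(x)\le y(\xi)$, then $\eta=\xi$, $\rho(x)=0$ and $a\ge0$. By Lemma 5.1 (b), $\ell_1(v)\ge0$. This forces $v=0$, and then $c=0$. So $x(\xi)$ is efficient. The relation $y(\xi)\notin D_P$ follows as in Theorem 5.3.

(b) Let $U\in\mathcal M(y(\xi))$. In (5.1), $\lambda$ must be a positive multiple of $(1,\xi,0,\dots,0)^T$. Then $q_1+\xi q_2=0$, and so $q_1=q_2=0$.

Let $H$ be the matrix formed by the rows $3,\dots,8$ of $U$. Whenever $q_1=q_2=0$, relation (5.2) holds with $r=8$ and

$$W=\{(a,b):a\ge Hb\}\supseteq V(H).$$

By Lemma 5.2, $V(H)\cap Y_\xi=\emptyset$.

The subspace $V(H)$ has no element of type 1, so $V(H)\subseteq F$. Thus the columns of $H$ have the form $Mz^j+H_0e_j$, $j=1,2,3$. Their nonnegativity gives

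$$z^1=(t_1,0),\qquad z^2=(0,t_2),\qquad z^3=(t_3,t_3),\qquad t_1,t_2,t_3\in I.$$

As $V(H)$ has no element of type 2, the map $v\mapsto P_v$ from this three-dimensional space to the polynomials of degree at most two is not surjective. So $P_v\equiv0$ for some nonzero $v=(Hb,b)$. Neither $v$ nor $-v$ is of type 3, whence $b_1+b_3=0$.

Now $P_v\equiv0$ shows that $b$ is a nonzero multiple of $(1,1,-1)^T$ and that $z=\sum_jb_jz^j=0$. Therefore $z^1+z^2=z^3$, which means that $t_1=t_2=t_3=:t_0$. So $H=H_{t_0}$ and $\vartheta(U)=t_0$. As $V(H)$ has no element of type 4, we get $t_0\in\Gamma_\xi$.

Conversely, let $t_0\in\Gamma_\xi$. Let $U\in\mathcal U$ have $H_{t_0}$ as its rows $3,\dots,8$ and zeros elsewhere, so that $\vartheta(U)=t_0$. Every $v\in W\cap B_\xi$ would satisfy

$$0\le\ell_1(v)=-\sum_{i=1}^6(a-H_{t_0}b)_i\le0,$$

and hence lie in $V(H_{t_0})$. This contradicts (6.2). By Lemma 5.2, $U\in\mathcal M(y(\xi))$. □

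## 7 The gap between $D_P$ and $D_N$

We can now show that Proposition 2.1 (b) cannot be improved in general, and that the bounds in the Theorems 3.3 and 4.3 are sharp.

**THEOREM 7.1** *Let $m\ge4$ and $k\ge8$, or $m\ge9$ and $k\ge3$. Consider the problems $(P)$ on $\mathbb R^{11}$, with $K=\mathbb R^k_+$, in which $f_1$ is convex and of class $C^\infty$, $f_2,\dots,f_m$ are linear, $g$ is affine and $(A_{CQ})$ is fulfilled.*

*(a) For every analytic set $\Sigma\subseteq J$ there is such a problem for which all $y(\xi)$, $\xi\in J$, are efficient values outside $D_P$, and*

$$\{\xi\in J:y(\xi)\in D_N\}=\{\xi\in J:y(\xi)\in vmax D_N\}=\Sigma.$$

*In particular, there is such a problem for which none of the sets $D_N$, $vmax D_N$ and $f(\mathcal A)\cap D_N$ is Borel.*

*(b) There is such a problem for which $y(\xi)\in f(\mathcal A)\cap vmax D_N$ for all $\xi\in J$, but no Borel map $U:J\to\mathcal U$ satisfies $U(\xi)\in\mathcal M(y(\xi))$ for all $\xi\in J$.*

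*Proof* The problems of the Theorems 5.3 and 6.1 fulfill $(A_{CQ})$. To increase $k$, we add constraint functions equal to $-1$. A multiplier for $y(\xi)$ satisfies $Ug(x(\xi))=0$, by (1.1) and $Ug(x(\xi))\le0$. So its new columns vanish, and the conclusions of those theorems are preserved.

(a) By (S4), there is a $G_\delta$ set $\Gamma\subseteq J\times I$ with projection $\Sigma$. For the corresponding problem, $\mathcal M(y(\xi))\ne\emptyset$ exactly when $\xi\in\Sigma$. The assertion about $vmax D_N$ follows from (1.2). For the last assertion, take $\Sigma$ non-Borel and use the continuity of $\xi\mapsto y(\xi)$.

(b) Let $C_-,C_+\subseteq J$ be disjoint coanalytic sets as in (S4). Choose $G_\delta$ sets

$$\Gamma^-\subseteq J\times[-1,-\tfrac12],\qquad\Gamma^+\subseteq J\times[\tfrac12,1]$$

with projections $J\setminus C_+$ and $J\setminus C_-$, respectively. Then $\Gamma=\Gamma^-\cup\Gamma^+$ is a $G_\delta$ set with projection $J$. For the corresponding problem, every $y(\xi)$ belongs to the set (1.2).

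If $U(\cdot)$ were a Borel choice of multipliers, the Borel set $\{\xi\in J:\vartheta(U(\xi))>0\}$ would contain $C_+$ and miss $C_-$. This is a contradiction. □

*Remark 7.1* Compactness does not help. The constraints $-4\le x_i\le4$, $i=1,\dots,11$, are inactive at every $x(\xi)$, so they can be added by the argument just used. Then $\mathcal A$ is a box, and the set $\{(y,z):f(x)\le y,\ g(x)\le z\text{ for some }x\}$ is closed. This is the closedness condition of Nakayama quoted in [1], Remark 4.2.

*Remark 7.2* For polynomial data and $K=\mathbb R^k_+$, the set $D_N$ is semialgebraic by the Tarski-Seidenberg theorem. So the one nonlinear function in a non-Borel example cannot be a polynomial. Nor can "Borel" be replaced by "Lebesgue measurable" in Theorem 7.1 (b). By Proposition 2.1 and the Jankov-von Neumann theorem ([9], Theorem 18.1), the multipliers can be chosen measurably with respect to the $\sigma$-algebra generated by the analytic sets.

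Under $(A_f)$, $(A_g)$, $(A_{CQ})$ and $(A_{lsc})$, the four equal sets in (1.3) are $\sigma$-compact for all $m$ and $k$. For $D_N$ we arrive at the following scheme. The sign "$+$" means that $D_N$ and $vmax D_N$ are always Borel and a Borel choice of multipliers always exists. The sign "$-$" means that each of these three properties can fail.

$$\begin{array}{c|ccc}
 & k\le2 & 3\le k\le7 & k\ge8\\ \hline
m\le3 & + & + & +\\
4\le m\le8 & + & ? & -\\
m\ge9 & + & - & -
\end{array}$$

*Remark 7.3* The scheme determines exactly which bound on $m$ alone, and which bound on $k$ alone, guarantees the three properties. We have not decided the finitely many pairs with $4\le m\le8$ and $3\le k\le7$.

## References

[1] Boţ, R. I. and Wanka, G. (2004). An Analysis of Some Dual Problems in Multiobjective Optimization (II), *Optimization*, **53**, 3, 301–324.

[2] Nakayama, H. (1984). Geometric Consideration of Duality in Vector Optimization, *Journal of Optimization Theory and Applications*, **44**, 4, 625–655.

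[3] Tanino, T. and Sawaragi, Y. (1979). Duality Theory in Multiobjective Programming, *Journal of Optimization Theory and Applications*, **27**, 509–529.

[4] Nakayama, H. (1996). Some Remarks on Dualization in Vector Optimization, *Journal of Multi-Criteria Decision Analysis*, **5**.

[5] Martínez-Legaz, J. E. (1988). Lexicographical Order and Duality in Multiobjective Programming, *European Journal of Operational Research*, **33**, 342–348.

[6] Ehrgott, M. and Wiecek, M. M. (2005). Saddle Points and Pareto Points in Multiple Objective Programming, *Journal of Global Optimization*, **32**, 11–33.

[7] García-Castaño, F. and Melguizo Padial, M. A. A Set-Valued Lagrange Theorem Based on a Process for Convex Vector Programming, arXiv:2401.10161.

[8] Clerico, E. (2026). Borel Selection of Dominating Hyperplanes, arXiv:2603.19973.

[9] Kechris, A. S. (1995). Classical descriptive set theory, Springer-Verlag, New York.

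[10] Rockafellar, R. T. (1970). Convex analysis, Princeton University Press, Princeton.

[11] Martínez-Legaz, J. E. and Singer, I. (1987). Lexicographical Separation in $\mathbb R^n$, *Linear Algebra and its Applications*, **90**, 147–163.

[12] Azagra, D. and Ferrera, J. (2002). Every Closed Convex Set is the Set of Minimizers of Some $C^\infty$-Smooth Convex Function, *Proceedings of the American Mathematical Society*, **130**, 3687–3692.
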